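# Flow and freezing in the solution space of a deep student machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network with far more weights than constraints is often pictured as having a liquid interior. We ask whether this liquid can flow: can a student that starts at the teacher replace its hidden layers, one perceptron at a time, without ever misfitting the training data? We study Yoshino's model of $L$ layers of $N$ sign perceptrons, each with $c$ randomly wired inputs, trained on $M=\alpha c$ patterns, with $N\to\infty$ at large fixed $c$. We prove that the answer changes at $M\approx c^{3/2}$, up to logarithmic factors. Below this scale, a path of exact solutions replaces almost all of a deep teacher by an independent random network. Above it, no sequence of single-perceptron moves leaves a small neighborhood of the teacher's gauge copies, at any depth. An over-parametrized solution space is then shattered into at least $e^{\Omega(NLc\ln c)}$ clusters. Even where paths exist, the greedy Monte Carlo dynamics needs a time at least $\exp[(2/\pi-o(1))\sqrt c]$ to rearrange a hidden layer.

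## I. Introduction

Counting parameters suggests that a very deep network is easy to deform without changing its outputs on the training set, since each new layer adds weights and no constraints. Extending Gardner's approach to the perceptron [1], Yoshino [2,3] gave this idea a definite form. His replica theory predicts that the central layers of a typical deep student are uncorrelated with the teacher, and he calls this region a liquid.

Ref. [3] also simulates *unlearning*, in which a student starts at the teacher and moves at random among machines of zero training error. The simulations of [3], at $c=5$ and $10$, were read as showing that equilibrium is reached without crossing barriers and that depth speeds up relaxation. A related thermal machine also shows a rapidly relaxing center [4].

A vanishing equilibrium overlap does not by itself imply that anything can move. A solution space broken into many small, distant pieces has the same property. We therefore ask which machines can be reached from the teacher at zero training error.

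Known connectivity theorems for deep networks rely on wide, fully connected layers or on stability under the removal of neurons [5–7]. Ref. [6] also constructs special data sets with disconnected minima. For random data, connectivity has been analyzed by replicas in the negative spherical perceptron [8], and freezing has been proved for single perceptrons with binary weights [9]. These results do not decide the present case. Here the weights are continuous, every constraint on a single perceptron is convex, and the excess of parameters comes from depth.

We find a threshold at $M\approx c^{3/2}$. Its heuristic origin is simple. Reversing one input of a perceptron shifts its normalized field by about $c^{-1/2}$, while the best margin available on $\alpha c$ patterns is about $1/\alpha$. A perceptron can therefore ignore a misbehaving input when $\alpha\ll\sqrt c$. The same power appears in Kabluchko's count of the facets of a Poisson zero cell [10]. The difficulty is to pass to the whole network. Below the threshold we must steer every pattern through a chaotic map while keeping all outputs exact. Above it we must exclude every cooperative rearrangement, however atypical.

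Several tools are borrowed:

- internal representations [11];
- the division of patterns into batches, from memorization constructions [12];
- an interpolation argument of Candès and Tao [13];
- planting and forbidden distances, from random constraint satisfaction [14];
- the branching picture of damage spreading [15].

Section II summarizes the results and Sec. III defines the model. Sections IV and V treat the flowing and frozen regimes, Sec. VI treats the dynamics, and Sec. VII concludes. The probabilistic estimates are proved in Appendices A and B.

## II. Summary of results

For the geometry of the solution space we prove the following.

- **Flow (Theorem 1).** If $M\le c^{3/2}/\ln^3c$, a continuous path of exact solutions carries all but the last $\xi$ layers close to an independent random network. In the dense limit of [3], where $c\to\infty$ at fixed $\alpha$ and $L$, one has $\xi=O(\alpha^3\ln^3\alpha)$ independently of the depth.
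- **Freezing (Theorem 2).** If $M\ge c^{3/2}\ln^{20}c$, every layer stays close to the teacher's, up to gauge. This holds for all $L$, for any number of moves, and even when a small training error is tolerated.
- **Shattering (Corollary 1).** If in addition the network is over-parametrized, $L\ge\alpha$, a typical cluster carries a fraction at most $e^{-NLc\ln c/3}$ of Gardner's volume.

At depth $L=c^2$, for example, the network is heavily over-parametrized on both sides of the threshold. Almost every layer flows on one side, and every layer is frozen on the other.

For the dynamics we prove the following.

- **Slow relaxation (Theorem 3).** For all $M$ and $L$, unlearning leaves almost all hidden spins unchanged for a time $\exp[(2/\pi-o(1))\sqrt c]$.

## III. Model

### A. Multi-layer perceptron network

The layers $l=0,\dots,L$ contain $N$ neurons each. Every neuron of a layer $l\ge1$ is a perceptron. It chooses $c$ distinct *parents* in layer $l-1$, uniformly and independently of the other perceptrons, and is called their *child*. The *cone* of a neuron consists of the neuron and all its ancestors.

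A *machine* assigns a nonzero vector $v_i\in\mathbb R^c$ to each perceptron $i$. The spin of $i$ is $\operatorname{sgn}(v_i\cdot x)$, where $x\in\{\pm1\}^c$ lists the spins of its parents. Any fixed convention for $\operatorname{sgn}0$ may be used.

### B. Teacher-student setting and Gardner's volume

The teacher has independent weights $w_i\sim\mathcal N(0,I_c/c)$. The $M$ input patterns are independent and uniform on $\{\pm1\}^N$. For a pattern $\mu\in[M]$, let $x_i^\mu$ be the input of perceptron $i$ in the teacher, and put
$$h_i^\mu=w_i\cdot x_i^\mu,\qquad y_i^\mu=\operatorname{sgn}h_i^\mu .$$

A *solution* is a machine with the same wiring that reproduces all $NM$ output spins of the teacher. Gardner's volume $V$ is the measure of the solution set when the weight directions are independent and uniform. Given the wiring and the data, the teacher's directions are uniform on this set. Thus the teacher is itself a typical solution.

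### C. Clusters and gauge symmetry

A *move* changes the weights of one perceptron in an arbitrary way. Two solutions belong to the same *cluster* if they are joined by a finite sequence of moves through solutions. A path in an open set can be replaced by a polygon parallel to the axes. Hence each connected component of the interior of the solution set lies in a single cluster.

Choose signs $\sigma_i$, equal to $1$ on the input and output layers, and multiply the weight from $j$ to $i$ by $\sigma_i\sigma_j$. We call the result a *gauge copy* of the machine [3].

### D. Wide limit

Throughout, $c$ exceeds a large absolute constant. The abbreviation "whp" means with probability tending to one as $N\to\infty$ at fixed $c,M,L$. The letters $C$ and $\gamma$ denote positive absolute constants that may change between occurrences.

We use the standard local structure of sparse random graphs. Whp all degrees are at most $\ln N$. For any fixed radius, all but $o(N)$ neighborhoods are trees, and the number of children is asymptotically Poisson with mean $c$. By Chebyshev's inequality, the layer average of a bounded local quantity converges to its mean on the tree.

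Given the weights, a teacher spin is almost surely an odd function of the inputs in its cone. Spins of neurons with disjoint cones are therefore independent and uniform, and they are independent across patterns.

If $X$ is a sum of independent indicators or hypergeometric variables, Markov's inequality for $e^{\pm X}$ gives [16]
$$\mathbb P(X\ge2\,\mathbb EX+z)\le e^{-z},\qquad \mathbb P(X\le\tfrac12\mathbb EX-z)\le e^{-z}.\tag{1}$$

## IV. Flowing regime

### A. Statement

**Theorem 1.** *Let $2\le\alpha\le\sqrt c/\ln^3c$, and put*
$$\xi=C\alpha^2\ln^3\alpha\left(\alpha+\frac{L\ln(cL)}{c}\right).$$
*Let $w^*$ be an independent copy of the teacher's weights. Whp there is a continuous path of solutions that starts at the teacher and along which one perceptron moves at a time, with the following property. At its endpoint, in every layer $l\le L-\xi$, all but $N/c$ perceptrons $i$ are within angle $1/(100\alpha)$ of $w_i^*$.*

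The case $\alpha<2$ reduces to $\alpha=2$ by adding patterns. Throughout the stated range, $\xi=o(L)$ as $c\to\infty$ whenever $\alpha^3\ln^3\alpha\ll L\le c^{\ln c}$.

The endpoint is far from every gauge copy of the teacher. For a fixed gauge, the mean cosine between $w^*$ and the teacher in one layer is subgaussian with variance $O(1/(Nc))$. At most $4^N$ gauges affect that layer, so whp the largest mean cosine is $O(c^{-1/2})$.

### B. Robust perceptrons

Fix a large absolute constant $C_0$ and set
$$s=\Big\lfloor\frac{c}{C_0\ln\alpha}\Big\rfloor,\qquad\kappa=\frac{s}{40M},\qquad m=\Big\lfloor\frac{\kappa^2s}{100}\Big\rfloor .$$
Then $m$ is of order $c/(\alpha^2\ln^3\alpha)$, and $m\ge\gamma\ln^3c$. The next lemma says that a perceptron can acquire a margin while giving arbitrary labels to $2m$ patterns.

**Lemma 1.** *Let $w\sim\mathcal N(0,I_c/c)$, and let $x^1,\dots,x^M$ be uniform on $\{\pm1\}^c$, all independent. Fix $E\subset[M]$ with $|E|\le2m$. With probability at least $1-Cce^{-m}$, both of the following hold.*

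1. *$|w|\ge0.9$ and $\|w\|_\infty\le\kappa/20$.*
2. *Whenever labels $y^\mu=\pm1$ satisfy $y^\mu w\cdot x^\mu\ge-\kappa$ for all $\mu\notin E$, there is a $v$ with $|v-w|\le\kappa/20$ and $y^\mu v\cdot x^\mu\ge\kappa$ for all $\mu$.*

The proof is in Appendix A. We call such a $v$ *robust*. Since $\|v\|_\infty\le\kappa/10$, it assigns the label $y^\mu$ to every input that differs from $x^\mu$ in at most three coordinates.

### C. A sequence of internal representations

We may assume $L>\xi$. Divide the network into three zones:

- the *guard zone* consists of the last $k=\lceil40L\ln(cL)/m\rceil$ layers;
- the *reset zone* consists of the preceding $\lceil M/m\rceil$ layers and ends at layer $L_1=L-k$;
- the *free zone* consists of the remaining layers.

The guard and reset zones together have at most $\xi$ layers. Partition the patterns into batches $E_l$ of size at most $m$, one for each reset layer. Put $E_l=\emptyset$ for the other layers.

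For $n=0,\dots,c$ define reference weights
$$w^{(n)}=\cos\frac{\pi n}{2c}\,w+\sin\frac{\pi n}{2c}\,w^*$$
in the free zone, and $w^{(n)}=w$ elsewhere. Each $w^{(n)}$ has the law of $w$.

A *table* assigns a spin to every neuron and pattern. The table of stage $n$ treats a pattern $\mu\in E_l$ as follows. It propagates $\mu$ with the weights $w^{(n)}$ through layer $l-1$, and it lists the teacher's spins from layer $l$ onward. Thus stage $0$ is the teacher's table.

To pass from stage $n$ to stage $n+1$, take the patterns one at a time. Overwrite the spins of the pattern in transit one at a time, in a fixed order. In the resulting sequence, consecutive tables differ in at most one spin. All tables agree with the teacher in layers $l\ge L_1$.

Consider a perceptron $i$ in a layer $l\le L_1$ whose cone is a tree. Each listed spin is an odd function of the inputs in its cone. So at any fixed position in the sequence, the listed inputs of $i$ are independent, uniform, and independent of the weights. We apply Lemma 1 to these inputs, with weight $w_i^{(n)}$ and $E=E_l\cup\{\mu\}$, where $\mu$ is the pattern in transit. We also apply it to the final table, with weight $w_i^{(c)}$ and $E=E_l$.

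For given $n$ and $\mu$, the set of overwritten parents takes $c+1$ values. Hence there are at most $c^4$ distinct applications. For a guard perceptron we apply the lemma once, to the teacher's inputs and weights, with $E=\emptyset$.

Call a perceptron *defective* if the conclusion of one of its applications fails. On a tree this has probability at most
$$p=c^6e^{-m}.$$

A non-defective perceptron has a robust vector for every table. Indeed, outside $E$ its listed label is the sign of $w_i^{(n)}\cdot x$ or of $w_i^{(n+1)}\cdot x$, where $x$ is its listed input. The hypothesis on the labels in Lemma 1 then follows from
$$\|w_i^{(n+1)}-w_i^{(n)}\|_1\le c\cdot\frac{\pi}{2c}\cdot\frac{\kappa}{10}\le\kappa .$$

### D. Defects

As $N\to\infty$, defects can have positive density, and we must keep them from spoiling even one output. Define a set $U$ of *unreliable* perceptrons layer by layer. A perceptron belongs to $U$ if one of the following holds:

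- it has at least two parents in $U$;
- it is defective and lies in a layer $l\le L_1$;
- it is a defective guard perceptron with a parent in $U$.

Let $p_l$ bound the probability that a perceptron of layer $l$ with a tree cone is unreliable. Distinct parents are unreliable independently. For $l\le L_1$ we can therefore take $p_l\le p+c^2p_{l-1}^2\le2p$.

The event in Lemma 1 is unchanged when any $x^\mu$ is replaced by $-x^\mu$. So the defectiveness of a guard perceptron is independent of everything in the cone of any one of its parents. For $l>L_1$ this gives
$$p_l\le cp\,p_{l-1}+c^2p_{l-1}^2\le e^{-m/2}p_{l-1}.$$
By the choice of $k$, whp at most $n_0=\lceil(cL)^{-20L}N\rceil$ outputs are unreliable.

We protect these outputs by leaving their cones untouched. Call them *generators*, and let $D$ be the set of perceptrons in the cones of the generators. As long as some perceptron outside $D$ has two parents in $D$, make it a new generator and add the perceptrons of its cone to $D$.

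We claim that whp this process takes fewer than $2n_0$ steps. Build a subgraph, starting from the unreliable outputs with no edges. At each step add the new generator and its edges to two parents in $D$. From each of these parents, add a directed path toward an earlier generator, stopping when it first meets the subgraph.

A step adds at most $2L$ vertices, and one more edge than vertices. After $2n_0$ steps we would have $a\le5Ln_0$ vertices spanning at least $a+n_0$ edges. The probability that such a subgraph exists is at most
$$\sum_{a\le5Ln_0}\binom{LN}{a}\binom{a^2}{a+n_0}\Big(\frac cN\Big)^{a+n_0}\le5Ln_0\Big[(e^2cL)^{5L}\,\frac{5ecLn_0}{N}\Big]^{n_0}\longrightarrow0 .$$
This proves the claim, and hence $|D|\le3n_0c^L\le N/(2c)$.

Call a perceptron *active* if it is not defective and lies outside $U\cup D$. Whp each free layer has at most $3pN+N/(2c)\le N/c$ inactive perceptrons.

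### E. The path

Inactive perceptrons keep the teacher's weights throughout. First move each active perceptron in turn along a segment from $w_i$ to a robust vector for the first table. Both ends classify the teacher's inputs correctly, so no spin changes.

Now suppose that every active perceptron is robust for the current table, and that the next table changes a spin of neuron $j$. Move $j$, if it is active, and then each of its active children in turn, along segments to robust vectors for the new table. The other active perceptrons are already robust for it.

At every instant, the perceptrons of $D$ carry the teacher's spins, because their cones are untouched. We claim that every neuron outside $U\cup D\cup\{j\}$ carries the spins listed in the table. We use induction on the layer.

- An active perceptron $i\ne j$ has at most one parent in $U$ and at most one in $D$. Counting $j$, its actual input differs from that of either table in at most three coordinates. Its weight is a convex combination of vectors robust for one table or the other, and both tables give it the same labels. So it outputs those labels.
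- An inactive perceptron outside $U\cup D$ is a guard perceptron with no parent in $U$. Its parents lie in a layer $l\ge L_1$, where the tables agree with the teacher. Whether or not they lie in $D$, they carry the teacher's spins, and so does the perceptron itself.

Every unreliable output lies in $D$, so all outputs are correct at all times. After the last table, move each active perceptron of the free zone along a segment to a robust vector within $\kappa/20$ of $w_i^*$. The same argument shows that the outputs remain correct. Since $\kappa\le1/(40\alpha)$ and $|w_i^*|\ge0.9$, Theorem 1 follows. ∎

## V. Frozen regime

### A. Statement

**Theorem 2.** *Let $M\ge c^{3/2}\ln^{20}c$ and let $L$ be arbitrary. Whp the following holds for every finite sequence of moves that starts at the teacher and along which no pattern ever has more than $N/c^2$ wrong outputs. The final machine has a gauge copy in which, in every layer, all but $N/\ln c$ perceptrons are within angle $c^{-1/2}$ of the teacher's.*

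**Corollary 1.** *Suppose also that $L\ge\alpha$. Whp all but a fraction $o(1)$ of Gardner's volume lies in clusters of volume at most $e^{-NLc\ln c/3}\,V$. The bound still holds when each cluster is merged with all its gauge copies.*

Discarding patterns only enlarges the set of allowed sequences. In proving Theorem 2 we may therefore take $M=\lceil c^{3/2}\omega^4\rceil$, where
$$\omega=\ln^5c,\qquad\eta=c^{-1/2},\qquad\theta=\eta\,\omega^{-2},\qquad t=\eta\,\omega^{-3},\qquad\beta=\ln^{-3}c .$$
Note that $tM\ge c\omega$ and $\beta tM\ge c\ln^2c$.

### B. Order parameters

Given a student, choose the gauge in which every hidden neuron agrees with the teacher on at least half of the patterns, breaking ties by $\sigma_i=1$. Let $v_i$ be the student's weights in this gauge, rescaled so that $|v_i|=|w_i|$. In this gauge, the student's spin $\tilde y$ and input $\tilde x$ at perceptron $i$ satisfy $\tilde y\,v_i\cdot\tilde x\ge0$.

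A *flip* is a pair $(j,\mu)$ on which the student and the teacher disagree. A layer is *close* if it has
$$\text{at most }\sqrt c\,N\text{ flips in total, and at most }\omega^{-2}N\text{ flips in each pattern.}\tag{2}$$
It is *very close* if both bounds hold with an extra factor $1/2$. We shall show that a close layer followed by a close layer must be very close.

### C. Properties of the teacher

We need two definitions. The first describes how patterns constrain weights. A set $G\subset[M]$ *pins* perceptron $i$ if, for every $v$ with $|v|=|w_i|$ and $|v-w_i|>\theta$, at least $\beta tM$ patterns $\mu\in G$ satisfy
$$|h_i^\mu|\le t\quad\text{and}\quad y_i^\mu\,v\cdot x_i^\mu<0 .$$

The second describes how flips propagate. Fix a pattern $\mu$ and a set $F$ of neurons in layer $l-1$, and put $r=\max(\eta,\sqrt{|F|/N})$. For $i$ in layer $l$, let $\tilde x$ be $x_i^\mu$ with the coordinates in $F$ reversed. We say that $i$ is *kicked* if it has at most $16cr^2$ parents in $F$ and
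$$|h_i^\mu|\le r,\qquad y_i^\mu\,w_i\cdot\tilde x\le-r .$$

**Lemma 2.** *Whp, in each layer $l\ge1$, all but $2c^{-1/4}N$ perceptrons can be designated as typical so that the following hold. Here $j$, $T$ and $F$ refer to layer $l-1$, while $i$ and $\Lambda$ refer to layer $l$.*

*(a) Each typical $i$ has $|w_i|\ge1/2$ and is pinned by $[M]$. For all $u\in\mathbb R^c$ and $G\subset[M]$ it satisfies*
$$\sum_{\mu\in G}(u\cdot x_i^\mu)^2\le C(c+|G|\ln c)\,|u|^2 .$$

*(b) For every $j$ and every $G$ with $|G|\ge M/2$, at most $c^{2/3}$ typical children of $j$ fail to be pinned by $G$.*

*(c) For every $j$, every set $I$ of typical children of $j$, and every $G$,*
$$\#\{(i,\mu)\in I\times G:|h_i^\mu|\le t\}\le2t|I||G|+20(|I|+|G|)\ln c .$$

*(d) For all sets $T$ and $\Lambda$, the number of edges between them satisfies*
$$e(T,\Lambda)\le2c|T||\Lambda|/N+5(|T|+|\Lambda|)\ln c+Nc^{-3}.$$
*Moreover, at most $c^2|T|^2/N+5|T|\ln c+Nc^{-3}$ perceptrons have two or more parents in $T$.*

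*(e) For every pattern and every $F$ with $|F|\le\omega^{-2}N$, at least $\gamma|F|/r-Nc^{-3}$ perceptrons are kicked.*

*(f) For every $\Lambda$ and all numbers $r_\mu\in[\eta,1/\omega]$ with $\sum_\mu r_\mu^2\le2M/c$,*
$$\sum_{i\in\Lambda}\sum_\mu r_\mu\mathbf 1\{|h_i^\mu|\le r_\mu\}\le C|\Lambda|M/c+N .$$

The proof is in Appendix B. These statements involve only the teacher, so they can be applied to all students at once.

### D. A gap in the distance to the teacher

**Lemma 3.** *Assume the conclusions of Lemma 2, and suppose that layers $l-1$ and $l$ of a student are close. Let $\Lambda$ be the set of perceptrons in layer $l$ that are atypical or have $|v_i-w_i|>\theta$. Then $|\Lambda|\le3\omega^{-6}N$, and layer $l-1$ is very close.*

*Proof. Step 1: few flips force accurate weights.* Let $\tau_j\le1/2$ be the fraction of patterns flipped at neuron $j$ of layer $l-1$. By (2),
$$\sum_j\tau_j\le\frac{N}{c\omega^4}.$$
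Call $j$ *heavy* if $\tau_j>1/\omega$, and *light* otherwise. The set $T$ of heavy neurons has size at most $N/(c\omega^3)$.

Remove from $\Lambda$ the following perceptrons:

- the atypical ones, at most $2c^{-1/4}N$;
- those with two or more heavy parents, at most $2\omega^{-6}N$ by (d);
- the typical ones with one heavy parent that are not pinned by the unflipped patterns of that parent, at most $c^{2/3}|T|\le c^{-1/3}N$ by (b);
- those with at least $\beta tM/2$ flips of their own, at most $\eta N$ by (2).

Call the remaining set $\Lambda'$. For each $i\in\Lambda'$, pinning gives at least $\beta tM/2$ patterns with $|h_i^\mu|\le t$ and $y_i^\mu v_i\cdot x_i^\mu<0$ that are flipped neither at $i$ nor at a heavy parent. On such a pattern the student's input must differ from $x_i^\mu$, since otherwise $(i,\mu)$ would be a flip. So the pattern is flipped at a light parent.

Let $d_j$ be the number of children of $j$ in $\Lambda'$. Apply (c) to these children and to the flipped patterns of $j$. Summing over light $j$ gives
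$$\tfrac12\beta tM|\Lambda'|\le2tM\sum_{j\ \mathrm{light}}d_j\tau_j+20\big(c|\Lambda'|+\sqrt c\,N\big)\ln c .\tag{3}$$
With $T_z=\{j:z<\tau_j\le1/\omega\}$, property (d) gives
$$\sum_{j\ \mathrm{light}}d_j\tau_j=\int_0^{1/\omega}e(T_z,\Lambda')\,dz\le\frac{6\ln c}{\omega}|\Lambda'|+\frac Nc .$$
Insert this into (3) and divide by $tM\ge c\omega$. We obtain
$$\tfrac12\beta|\Lambda'|\le32|\Lambda'|\ln^{-4}c+\eta N .$$
Hence $|\Lambda'|\le4\eta N/\beta$. Adding back the removed perceptrons gives $|\Lambda|\le3\omega^{-6}N$.

*Step 2: accurate weights cannot absorb many kicks.* Let $F^\mu$ be the set of neurons of layer $l-1$ flipped in pattern $\mu$. Let $r_\mu\le1/\omega$ be the corresponding scale and $K^\mu$ the set of kicked perceptrons. Write $u_i=v_i-w_i$. For $i\in K^\mu\setminus\Lambda$, the student's input $\tilde x$ satisfies
$$y_i^\mu\,v_i\cdot\tilde x\le-r_\mu+|u_i\cdot x_i^\mu|+8\theta\sqrt c\,r_\mu\le-\tfrac12r_\mu+|u_i\cdot x_i^\mu| .$$
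So every $i\in K^\mu$ falls under at least one of three cases:

1. $(i,\mu)$ is a flip;
2. $i\in\Lambda$ and $|h_i^\mu|\le r_\mu$;
3. $i\notin\Lambda$ and $|u_i\cdot x_i^\mu|\ge r_\mu/2$.

Suppose that $|F^\mu|>\omega^{-2}N/2$ for some $\mu$. Then $r_\mu\ge1/(2\omega)$. Case 3 is impossible, because $|u_i\cdot x_i^\mu|\le\theta\sqrt c=\omega^{-2}$. By (e),
$$\frac{\gamma N}{2\omega}-Nc^{-3}\le|K^\mu|\le\omega^{-2}N+3\omega^{-6}N,$$
which is false for large $c$. This proves the improved bound for each pattern.

For the total number of flips, (e) gives
$$\gamma\sum_\mu|F^\mu|\le\sum_\mu r_\mu|K^\mu|+MNc^{-3}.\tag{4}$$
Case 1 contributes at most $\sqrt c\,N/\omega$ to the sum on the right, because layer $l$ is close. Since $\sum_\mu r_\mu^2\le M/c+\sqrt c\le2M/c$, property (f) bounds the contribution of case 2 by $C\sqrt c\,N\omega^{-2}$.

For case 3, fix $i\notin\Lambda$ and put
$$G=\{\mu:|u_i\cdot x_i^\mu|\ge\eta/2\},\qquad Q=\sum_{\mu\in G}(u_i\cdot x_i^\mu)^2 .$$
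Then $|G|\le4cQ$. By (a), $Q\le C\omega^{-4}(1+4Q\ln c)$, and therefore $Q\le C\omega^{-4}$. The contribution of $i$ is at most
$$2\sum_{\mu\in G}|u_i\cdot x_i^\mu|\le4Q/\eta\le C\sqrt c\,\omega^{-4}.$$
Thus (4) yields $\sum_\mu|F^\mu|\le C\sqrt c\,N/\omega\le\sqrt c\,N/2$. ∎

### E. Confinement and shattering

*Proof of Theorem 2.* The input layer has no flips. The output layer is always close, by the assumed bound on the training error. We show by induction on the moves that all hidden layers stay very close.

This holds at the teacher. A move changes spins and gauge signs only at the moved perceptron and its descendants. There are at most $(\ln N)^L=o(N)$ of these in each layer. Since $M$ is fixed, all layers are still close after the move. Lemma 3 then shows that all hidden layers are again very close.

Lemma 3 also bounds $\Lambda$ in every layer. A perceptron outside $\Lambda$ is within angle $\pi\theta<c^{-1/2}$ of the teacher's. ∎

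*Proof of Corollary 1.* The teacher's cluster and all its gauge copies consist of machines that satisfy the conclusion of Theorem 2. There are at most $4^{NL}$ choices of a gauge and of the exceptional perceptrons. A spherical cap of angle $c^{-1/2}$ has measure at most $c^{-(c-1)/2}$. So these machines have total volume at most $e^{-0.4NLc\ln c}$.

Given the wiring and inputs, each of the $2^{NM}$ possible output tables occurs with probability equal to its Gardner volume. Hence $V\ge2^{-NM}e^{-N}$ with probability at least $1-e^{-N}$. Since $M\le Lc$, the claimed bound holds whp for the teacher's cluster.

The teacher is uniform on the solution set. So the expected fraction of $V$ in clusters that violate the bound is $o(1)$, and Markov's inequality completes the proof. ∎

## VI. Greedy Monte Carlo dynamics

Theorem 1 says that paths exist, but not that they are quickly found. Consider the unlearning dynamics of [3]. An attempt picks one weight uniformly and proposes
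$$w_{ik}\to\frac{w_{ik}+\delta g/\sqrt c}{\sqrt{1+\delta^2}},\qquad g\sim\mathcal N(0,1).$$
It is accepted if the result is a solution. A sweep consists of $NLc$ attempts. Put
$$\lambda=\frac{2c}{\pi}\arcsin c^{-1/2},$$
and let $\zeta<1$ solve $\zeta=e^{-\lambda(1-\zeta)}$. In this section any $c\ge3$ is allowed.

**Theorem 3.** *Fix $c,M,L,\delta$ and a number $n$ of sweeps, and start at the teacher. In any layer, the expected fraction of spins that differ from the teacher's after $n$ sweeps is at most*
$$\frac{nc\,\zeta}{1-\lambda\zeta}+o(1)\qquad(N\to\infty).$$
*Moreover, $\zeta=(1+o(1))\,e^{-2\sqrt c/\pi}$ as $c\to\infty$.*

*Proof.* The proposal is reversible for the Gaussian measure. The dynamics therefore preserves that measure conditioned on the solution set, which is the conditional law of the teacher. So after every attempt, the wiring, inputs and current weights have their original product law.

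Fix a pattern and suppose that a proposal reverses its spin at a neuron of layer $l'$. The later layers are independent of this event. A child with exactly one reversed parent changes sign with probability $\pi^{-1}\arccos(1-2/c)=\lambda/c$. Hence the numbers $Z_k$ of reversed spins in the layers $l'+k$ converge to a branching process with Poisson offspring of mean $\lambda$. Expectations converge as well, because numbers of descendants have bounded second moments.

This process has extinction probability $\zeta$. The proposal can be accepted only if the process dies out by layer $L$. In the limit, the expected number of accepted reversals in layer $l'+k$ is therefore at most
$$\mathbb E\big[Z_k\zeta^{Z_k}\big]=\zeta(\lambda\zeta)^k .$$
Each layer receives $nNc$ attempts on average, and $\lambda\zeta<1$. Summing over $k$ gives the bound. The asymptotics of $\zeta$ follow from $\lambda=\frac2\pi\sqrt c+O(c^{-1/2})$. ∎

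For $c=5$ and $c=10$ one finds $\zeta\approx0.43$ and $0.19$. This slowdown is thus hardly visible at the connectivities simulated in [3].

## VII. Conclusions

Whether the interior of a deep student can be rearranged is governed by $M/c^{3/2}$. In the dense limit, all but a bounded number of layers can be replaced at zero training error, including those next to the input. Above the threshold no amount of depth restores this freedom, and the solution space is shattered however large the ratio $L/\alpha$ of weights to constraints becomes.

Several questions remain open.

- The two thresholds differ by a power of $\ln c$, and we have not optimized the constants.
- Theorem 1 does not control the last $\xi$ layers, so it does not show that any two typical solutions are connected.
- Theorem 3 is only a lower bound on the relaxation time. We do not know whether that time stays bounded as $N\to\infty$ in the flowing regime.
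- Theorem 2 uses the fact that one move affects $o(N)$ neurons. It does not cover networks with $c^L\gg N$, where a single avalanche can cover a whole layer.

## Appendix A: Details for the flowing regime

We prove Lemma 1. Write $h^\mu=w\cdot x^\mu$, and let $A$ be the $c\times M$ matrix with columns $x^\mu$.

### 1. Likely events

We use the restricted isometry theorem for sign matrices [17, Theorem 5.2]. It states that if $3s\ln(M/3s)\le\gamma c$, then with probability at least $1-2e^{-\gamma c}$,
$$0.9\,c|z|^2\le|Az|^2\le1.1\,c|z|^2\tag{A1}$$
for all $z$ with at most $3s$ nonzero entries. For large $C_0$ the hypothesis holds uniformly in $\alpha\ge2$, and also $m\le\gamma c$.

Gaussian tail bounds give $0.81\le|w|^2\le2$ and $\|w\|_\infty\le\kappa/20$, except with probability
$$2e^{-\gamma c}+2ce^{-c\kappa^2/800}\le Cce^{-m}.$$
Fix such a $w$. The Berry–Esseen inequality gives $\mathbb P(|h^\mu|\le4\kappa)\le4\kappa$, and $4\kappa M=s/10$. Also $\mathbb E\,e^{(h^\mu)^2/8}\le\sqrt2$. By (1) and Markov's inequality, except with probability $2e^{-m}$,
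$$\#\{\mu:|h^\mu|\le4\kappa\}\le s/2,\qquad\sum_{\mu\in E}(h^\mu)^2\le100m\le\kappa^2s .\tag{A2}$$

### 2. Interpolation

Assume (A1). For every $B\subset[M]$ with $|B|\le s$ and every $d\in\mathbb R^B$, there is a vector $u$ with
$$u\cdot x^\mu=d_\mu\ \ (\mu\in B),\qquad|u\cdot x^\mu|\le\frac{|d|}{\sqrt s}\ \ (\mu\notin B),\qquad|u|\le\frac{2|d|}{\sqrt c}.\tag{A3}$$

We recall the argument of [13]. Put $T_0=B$ and $e_0=d$. Given $T_n$ of size at most $2s$, let $u_n$ be the shortest solution of $A_{T_n}^{\mathsf T}u_n=e_n$. Let $T_n'$ consist of the $s$ indices outside $T_n$ with the largest values of $|u_n\cdot x^\mu|$. By (A1),
$$|u_n|\le|e_n|/\sqrt{0.9c},\qquad|A_{T_n'}^{\mathsf T}u_n|\le|e_n|/9 .$$
In particular $|u_n\cdot x^\mu|\le|e_n|/(9\sqrt s)$ outside $T_n\cup T_n'$.

Set $T_{n+1}=B\cup T_n'$. Let $e_{n+1}$ equal $0$ on $B$ and $-u_n\cdot x^\mu$ on $T_n'$. Then $|e_n|\le9^{-n}|d|$, and the values of $u_n$ on $T_n'$ are cancelled by those of $u_{n+1}$. So $u=\sum_nu_n$ satisfies (A3).

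### 3. Construction of the robust vector

Take $B=E\cup\{\mu:|h^\mu|\le4\kappa\}$ and $d_\mu=y^\mu(\kappa-y^\mu h^\mu)_+$. Then $|d_\mu|\le2\kappa$ off $E$, and $|d_\mu|\le\kappa+|h^\mu|$ on $E$. By (A2), $|B|\le s$ and $|d|\le3\kappa\sqrt s$.

Let $v=w+u$, with $u$ as in (A3). On $B$ the margin is at least $\kappa$ by construction. Off $B$ we have $y^\mu h^\mu>4\kappa$ and $|u\cdot x^\mu|\le3\kappa$, so the margin is again at least $\kappa$. Finally, $|u|\le6\kappa\sqrt{s/c}\le\kappa/20$ for large $C_0$. ∎

## Appendix B: Details for the frozen regime

We prove Lemma 2.

### 1. Patterns near the decision boundary

Let $x$ be uniform on $\{\pm1\}^c$ and put $h=w\cdot x$. Call $w$ *regular* if $|w|\ge1/2$, if $\mathbb P_x(|h|\le t)\le t$, and if
$$\mathbb P_x\big(|h|\le t,\ \operatorname{sgn}(h)\,v\cdot x<0\big)\ge4\beta t\tag{B1}$$
for all $v$ with $|v|=|w|$ and $|v-w|>\theta$.

We show that $w$ is regular with probability at least $1-c^{-1/4}$. The scale $t$ is below the Berry–Esseen error, so we use the randomness of $w$.

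Expand $f=\mathbf 1_{(0,t]}$ in normalized Hermite polynomials, with coefficients $a_n$. Define $R$ by
$$f(h)=a_0+a_1h+a_2\frac{h^2-1}{\sqrt2}+R(h).$$
Here $a_0\sim t/\sqrt{2\pi}$, $|a_2|\le t$ and $\sum_na_n^2\le t$.

Let $\rho=x\cdot x'/c$ be the overlap of two independent patterns. Given the patterns, their fields are standard Gaussians with correlation $\rho$. Hence, for $k=0,1,2$,
$$\mathbb E_w\big|\mathbb E_x[R(h)\,x^{\otimes k}]\big|^2=c^k\sum_{n\ge3}a_n^2\,\mathbb E\rho^{n+k}\le\frac{15t}{c}.$$
We used that the odd moments of $\rho$ vanish, that $|\rho|\le1$, and that $\mathbb E\rho^4\le3c^{-2}$ and $\mathbb E\rho^6\le15c^{-3}$.

By Markov's inequality and Gaussian tail bounds, the following hold together with probability at least $1-c^{-1/4}$:

- all three norms $|\mathbb E_x[R(h)x^{\otimes k}]|$ are at most $tc^{-1/10}$;
- $\big||w|^2-1\big|\le c^{-1/3}$ and $\|w\|_\infty^2\le c^{-1/3}$;
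- $h\ne0$ for all $x$.

Fix such a $w$. Then $\mathbb E_xf=a_0(1+O(c^{-1/10}))$, so $\mathbb P_x(|h|\le t)=2\,\mathbb E_xf\le t$.

Let $\nu$ be the law of $x$ conditioned on $0<h\le t$. Let $Z=u\cdot x$ for any unit vector $u\perp w$. We have $\mathbb E_x[hZ]=0$ and $\mathbb E_x[h^2Z^2]=|w|^2-2\sum_kw_k^2u_k^2$. The expansion of $f$ therefore gives, uniformly in $u$,
$$\mathbb E_\nu Z=O(c^{-1/10}),\qquad\mathbb E_\nu Z^2=1+O(c^{-1/10}).$$
Also $\nu(|Z|>z)\le Ct^{-1}e^{-z^2/2}$, so $\mathbb E_\nu Z^4\le C\ln^2c$.

Hölder's inequality now gives $\mathbb E_\nu|Z|\ge\gamma/\ln c$. Since the mean of $Z$ is much smaller than this, the negative part of $Z$ also has mean at least $\gamma/\ln c$. By the Paley–Zygmund inequality,
$$\nu(Z\le-\gamma/\ln c)\ge\gamma/\ln^2c .\tag{B2}$$

Write $v=aw+bu$ with $|a|\le1$ and $b\ge0$. If $a\le0$, then $v\cdot x<0$ on the event in (B2). If $a>0$, then $\theta^2<|v-w|^2\le2b^2$. On that event we then have $v\cdot x\le t-\gamma\theta/\ln c<0$, because $\theta=\omega t$. This proves (B1).

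### 2. Properties (a), (b) and (c)

We use the relative deviation inequality of Vapnik and Chervonenkis [18]. For a class of sets of VC dimension at most $c$, and the empirical measure $P_n$ of $n$ independent samples from $P$, it gives
$$\mathbb P\Big(\exists S:\ P(S)-P_n(S)>\varepsilon\sqrt{P(S)}\Big)\le4(2n+1)^ce^{-n\varepsilon^2/4}.$$
In terms of $z=\operatorname{sgn}(h)\,x$, the events in (B1) are intersections of a fixed slab with homogeneous half-spaces. Take $\varepsilon^2=\beta t$. A fixed $G$ with $|G|\ge M/2$ then fails to pin a perceptron with regular weights with probability at most
$$4(2M+1)^ce^{-\beta tM/8}\le e^{-c}.\tag{B3}$$

Now consider the children of a neuron $j$ on the tree, and condition on their weights. The vector $z_i^\mu=y_i^\mu x_i^\mu$ is an even function of $x_i^\mu$, so its law is unchanged by conditioning on the spin of $j$. The children share no other parent. Hence all the vectors $z_i^\mu$ are independent. Both pinning and the events $|h_i^\mu|\le t$ depend on the inputs only through these vectors.

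Suppose that $j$ has at most $2c$ children. By (B3), the probability that (b) fails for its regular children is at most $2^{M+2c}e^{-c^{5/3}}$. By (1), the probability that (c) fails for them is at most
$$\sum_{a,b\ge1}(2c)^aM^bc^{-20(a+b)}\le c^{-30}.$$
Call $j$ *bad* if one of these failures occurs or if it has more than $2c$ children. This has probability at most $c^{-10}$. By the Cauchy–Schwarz inequality, whp at most $Nc^{-3}$ perceptrons of the layer have a bad parent.

A $c\times n$ sign matrix has norm at most $C(\sqrt c+\sqrt n+z)$ with probability at least $1-2e^{-z^2}$ [19, Theorem 4.4.5]. Take $n=|G|$ and $z^2=2c+3n\ln c$, and sum over $G$. This shows that the inequality in (a) fails with probability at most $e^{-c}$.

Call a perceptron typical if its weights are regular, it satisfies (a), and it has no bad parent. By Sec. III D, whp at most $2c^{-1/4}N$ perceptrons of a layer are atypical. Properties (a), (b) and (c) hold by construction.

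### 3. Properties (d) and (e)

The count $e(T,\Lambda)$ is a sum of independent hypergeometric variables with mean $c|T||\Lambda|/N$. Apply (1) with $z=5(|T|+|\Lambda|)\ln c+Nc^{-3}$. The union bound over all pairs of sets is
$$(1+c^{-5})^{2N}e^{-Nc^{-3}}\longrightarrow0 .$$
A perceptron has two or more parents in $T$ with probability at most $\frac12(c|T|/N)^2$. The second claim in (d) follows in the same way.

For (e), condition on the teacher's spins in layer $l-1$, and fix $F$ and a pattern. The perceptrons of layer $l$ are then kicked independently. The number $n$ of parents in $F$ has mean $\bar n=c|F|/N$ and variance at most $\bar n$, and $cr^2=\max(1,\bar n)$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P\big(\tfrac12cr^2\le n\le16cr^2\big)\ge\frac{\min(1,\bar n)}{16}=\frac{|F|}{16Nr^2}.$$

Condition on such a choice of parents, and let $g$ be the part of the field $h$ that comes from $F$. Then $h$ is standard Gaussian. Given $h$, the variable $g$ is Gaussian with mean $nh/c$ and variance $\frac nc(1-\frac nc)\ge r^2/4$. So the event $\{0<h\le r,\ g\ge r\}$ has probability at least $\gamma r$. On this event $w\cdot\tilde x=h-2g\le-r$, and the perceptron is kicked.

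The expected number of kicked perceptrons is thus at least $\gamma|F|/r$. Apply (1) with $z=5|F|\ln c+Nc^{-3}$, and take a union bound over $F$ and the patterns as before. The term $5|F|\ln c$ is absorbed because $1/r\ge\omega$. This proves (e).

### 4. Property (f)

Round each $r_\mu$ up to a number of the form $2^k\eta$. This can only increase the left side of (f). It leaves a finite family of vectors $(r_\mu)$ that does not depend on $N$, each with $r_\mu\le1$ and $\sum_\mu r_\mu^2\le8M/c$. Fix one of them and put
$$Y_i=\sum_\mu r_\mu\mathbf 1\{|h_i^\mu|\le r_\mu\}.$$

By a fourth moment bound, $|w_i|\ge1/2$ and $\sum_k|w_{ik}|^3\le2\eta$, except with probability $O(c^{-2})$. For such weights, the Berry–Esseen inequality gives $\mathbb P_x(|h|\le r)\le Cr$ for all $r\ge\eta$. The conditional mean and variance of $Y_i$ are then at most $C_1M/c$ for an absolute constant $C_1$.

Use $(z-a)_+\le z^2/(4a)$ for these weights, and $Y_i\le M$ for the others. We get
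$$\mathbb E\,(Y_i-2C_1M/c)_+\le\tfrac14+O(Mc^{-2})\le\tfrac12 .$$
By Sec. III D, whp $\sum_i(Y_i-2C_1M/c)_+\le N$ for every vector in the finite family. This implies (f). ∎
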